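# The Cost of Small Dictionaries in Hyper-Laplacian Regularized Tensor Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**
Tensor dictionary learning represents a stack of images by a core tensor and three dictionaries. For rank penalties, Yu and Bai showed that the factorization loses nothing. We show that this fails for the regularized model that they solve. We fix the graphs and the image transformations, use the tensor nuclear norm on the core, and take a hyper-Laplacian exponent $0<p\le1$. For large images of Tucker rank at most $k$ and any graphs without isolated vertices, dictionaries of sizes $r_1,r_2,r_3\ge k$ can inflate the best product of the four factor norms by a constant times

$$\max\Big\{1,\frac{k^{1/p}}{\sqrt{r_1}}\Big\}\max\Big\{1,\frac{k^{1/p}}{\sqrt{r_2}}\Big\}\max\Big\{1,\sqrt{\frac{k}{\log(2r_3/k)}}\Big\}.$$

This order is sharp for stacks of $2k$ images once $r_3$ exceeds a constant multiple of $k$. A bounded loss therefore requires of order $k^{2/p}$ spatial atoms and exponentially many temporal atoms. We also give a $3\times3\times3$ tensor for which no finite size is optimal. Finally, for $p=1$ and complete graphs, we construct a Gaussian denoising problem that the model solves with an exponentially large dictionary, but not with polynomial sizes $r_i\ge k$, whatever the regularization parameters.

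**Keywords** Dictionary learning · Tensor nuclear norm · Hyper-Laplacian regularization · Lower bound · Riesz product

## 1 Introduction

Low rank models are widely used to align and denoise batches of images [5, 7, 15]. To lower their cost, Yu and Bai [14] write the aligned stack as $\mathcal L\times\mathcal D:=\mathcal L\times_1D_1\times_2D_2\times_3D_3$, with a core $\mathcal L\in\mathbb R^{r_1\times r_2\times r_3}$ and dictionaries $D_i\in\mathbb R^{n_i\times r_i}$. Their data-driven tensor dictionary learning (DTDL) model is

$$\min_{\mathcal L,D_i,\mathcal E,\Gamma}\ \|\mathcal L\|_\circledast^\psi+\lambda_1\|\mathcal E\|_1^\psi+\lambda_2\sum_{i=1}^3\|G_iD_i\|_p^p+\frac\beta2\|\mathcal L\times\mathcal D+\mathcal E-\mathcal Y\circ\Gamma\|_F^2. \tag{1}$$

Here $\mathcal Y\circ\Gamma$ is the transformed data, $\mathcal E$ is a sparse error, and $G_i$ is a weighted graph difference matrix. The model is efficient when the sizes $r_i$ are small. Known guarantees that a small factorization loses nothing are of two kinds.

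**Rank based guarantees:** The matrix nuclear norm is attained by a regularized factorization whose width equals the rank [8]. In the same spirit, [14, Theorems 1 and 2] identify a dictionary model with the Tucker rank model of [15] and, when $D_3=I$, with the tubal rank model of [7]. For the learned dictionaries, the proofs need only as many atoms as the Tucker ranks of an optimal tensor.

**Convexity based guarantees:** When the regularizer is a sum of suitably homogeneous terms, one per component, the induced penalty is convex [1, 4]. It is then attained with no more components than the tensor has entries [4, Proposition 11]. Polynomial width bounds also hold for networks with weight decay [11].

Neither kind covers (1). The equivalences in [14] use a rank function and omit the hyper-Laplacian term, and the core penalty does not split into one term per atom. We ask how far these equivalences extend to (1). The answer depends on two features of DTDL: the Fourier transform acts on the core, so its length is a dictionary size, and the atoms pay an $\ell_p$ penalty. To our knowledge, the sizes required by this combination have not been determined before.

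Our contributions, for the tensor nuclear norm and $0<p\le1$, are the following.

(i) We prove a lower bound on the loss caused by limited sizes. It holds in all three modes at once and for all graphs without isolated vertices. For fixed $\Gamma$ and small $\lambda_2$, it passes to the optimal value of (1), also with the MCP and SCAD penalties.

(ii) We prove an upper bound for $r_3\ge C_0n_3$, which matches the lower bound for large images when $n_3$ is twice the rank bound.

(iii) We exhibit a $3\times3\times3$ tensor, with total variation penalties, whose best cost is attained at no finite size. Thus the attainment property in [4] has no analogue for DTDL.

(iv) For $p=1$, complete graphs and fixed $\Gamma$, we show that the loss can affect the recovered images, and that tuning the parameters does not remove it.

Section 2 collects notation and tools, and Sect. 3 states the results. Sections 4 and 5 prove the lower and upper bounds, and Sect. 6 concludes. The two examples are verified in the appendices.

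## 2 Preliminary Knowledge

We write $[n]=\{1,\dots,n\}$ and denote coordinate vectors by $e_j$. The symbols $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_p$ are the spectral norm, the nuclear norm and the entrywise $\ell_p$ quasi-norm. For $0<p\le1$, the function $\|\cdot\|_p^p$ is subadditive and $\sum_s\sigma_s(D)^p\le\|D\|_p^p$. The pseudoinverse of $D$ is $D^+$.

A tensor $\mathcal X$ has unfoldings $X_{(i)}$ and frontal slices $X^{(j)}$. It has Tucker rank at most $k$ if all three unfoldings have rank at most $k$. The tensor $M\otimes g$ has slices $g(j)M$. Positive constants $c,C$ are absolute and $c_p,C_p$ depend only on $p$. Their values may change from line to line.

### 2.1 Tensor Nuclear Norm

Index the $R$ slices of a core by $\mathbb Z_R$, and put

$$\bar L^{(t)}=\sum_je^{-2\pi\mathrm ijt/R}L^{(j)},\qquad \|\mathcal L\|_\circledast^\psi=\frac1R\sum_{t,s}\psi\big(\sigma_s(\bar L^{(t)})\big).$$

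Similarly, $\|\mathcal E\|_1^\psi$ is the sum of $\psi$ over the entries of $\mathcal E$. The choice $\psi(x)=|x|$ gives the tensor nuclear norm $\|\mathcal L\|_\circledast$. A vector $g\in\mathbb R^R$ is treated as a $1\times1\times R$ tensor. Let $\mathfrak F_R$ consist of the at most $4R$ vectors $\pm(\cos(2\pi jt/R))_j$ and $\pm(\sin(2\pi jt/R))_j$, $t\in\mathbb Z_R$.

**Lemma 1** *The following statements hold.*

*(a) $\|\mathcal L\times_1A\times_2B\|_\circledast\le\|A\|\|B\|\|\mathcal L\|_\circledast$ and $\sum_i\|\mathcal L(i,i,:)\|_\circledast\le\|\mathcal L\|_\circledast$.*

*(b) $\|M\otimes g\|_\circledast=\|M\|_*\|g\|_\circledast$ and $\|g\|_\infty\le\|g\|_\circledast\le\|g\|_2$.*

*(c) Every real core is a finite sum $\sum_aM_a\otimes\phi_a$ with real $M_a$, $\phi_a\in\mathfrak F_R$ and $\sum_a\|M_a\|_*\le2\|\mathcal L\|_\circledast$.*

*(d) For $y\in[-1,1]^m$ and $\nu\in\mathbb Z_R^m$, the vector*

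$$g_{y,\nu}(j)=\sum_{\xi\in\{-1,0,1\}^m,\ \xi\cdot\nu=j}\ \prod_{l:\,\xi_l\ne0}\frac{y_l}2 \tag{2}$$

*satisfies $\|g_{y,\nu}\|_\circledast=g_{y,\nu}(0)$.*

*Proof* Part (a) holds for each Fourier slice. Part (b) follows from the definition, Fourier inversion and Parseval's identity. For (c), take real parts in the inversion formula, and note that the real and imaginary parts of a matrix have no larger nuclear norm than the matrix. In (d), the Fourier transform is the classical Riesz product $\prod_l(1+y_l\cos(2\pi t\nu_l/R))$, see [10]. It is nonnegative, so its mean absolute value is $g_{y,\nu}(0)$. □

### 2.2 Probability and Sparsification

We use Hoeffding's inequality and the following standard facts; see [13] for the first and the third.

- An $N\times k$ standard Gaussian matrix has norm above $\sqrt N+\sqrt k+t$ with probability at most $e^{-t^2/2}$.
- The Chernoff bound gives $\mathbb P(\chi_d^2\le d/2)\le e^{-d/16}$.
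- A subset of a Euclidean ball of radius $\rho$ in $\mathbb R^d$ contains an $\epsilon\rho$-net of size at most $(1+2/\epsilon)^d$.

The upper bound uses the case $\varepsilon=1/2$ of a theorem of Reis and Rothvoss.

**Lemma 2** [9, Theorem 1] *For any $v_1,\dots,v_R\in\mathbb R^d$ there are weights $s_j\ge0$, at most $Cd$ of them nonzero, such that for all $x\in\mathbb R^d$,*

$$\sum_j|\langle v_j,x\rangle|\le\sum_js_j|\langle v_j,x\rangle|\le3\sum_j|\langle v_j,x\rangle|.$$

## 3 Dictionary Sizes for DTDL

### 3.1 The Dictionary-Free Penalty

For a graph with weights $W_{uv}\ge0$, the generalized hyper-Laplacian term of [14] is

$$\|GD\|_p^p=\sum_{u<v}W_{uv}\|D(u,:)-D(v,:)\|_p^p.$$

We identify a graph with its matrix $G$ and regard the three graphs as given. For $r=(r_1,r_2,r_3)$, define

$$\Phi_r(\mathcal X)=\inf\Big\{\|\mathcal L\|_\circledast\prod_{i=1}^3\|G_iD_i\|_p:\ \mathcal X=\mathcal L\times\mathcal D,\ \mathcal L\in\mathbb R^{r_1\times r_2\times r_3}\Big\},\qquad\Phi_\infty=\inf_r\Phi_r.$$

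We call the product inside the infimum the *cost* of the factorization. Rescaling the four factors and applying the weighted arithmetic–geometric mean inequality gives

$$\inf_{\mathcal X=\mathcal L\times\mathcal D}\Big(\|\mathcal L\|_\circledast+\lambda_2\sum_i\|G_iD_i\|_p^p\Big)=(p+3)\,\lambda_2^{3/(p+3)}\big(\Phi_r(\mathcal X)/p\big)^{p/(p+3)}. \tag{3}$$

This balancing argument is well known, see for instance [2]. Hence $\Phi_r$ determines the dictionary-free form of (1) for $\psi(x)=|x|$, and $\Phi_r/\Phi_\infty$ measures the loss due to the sizes.

Let $\Phi_r^0$ be the same function with all $G_i=I$. We may normalize $\|D_i\|_p=1$ in its definition. Compactness then shows that $\Phi_r^0$ is lower semicontinuous and is attained when finite.

**Remark 1** The range $p\le1$ is the only one in which $\Phi_\infty$ is nontrivial. Repeat the core $m$ times along the third mode, which preserves $\|\mathcal L\|_\circledast$, and replace $D_3$ by $[D_3,\dots,D_3]/m$. The cost is multiplied by $m^{1/p-1}$, so $\Phi_\infty\equiv0$ for $p>1$.

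### 3.2 Matching Bounds

From now on $0<p\le1$. For $R\ge k$, put

$$a(k,R)=\max\Big\{1,\frac{k^{1/p}}{\sqrt R}\Big\},\qquad b(k,R)=\max\Big\{1,\sqrt{\frac k{\log(2R/k)}}\Big\}.$$

**Theorem 1** *Let $r_i\ge k$ and $n_i\ge2k$ for $i\in[3]$, and let the three graphs have no isolated vertices. For $i=1,2$, set $a_i=a(k,r_i)$ if $n_i\ge512r_i$, and $a_i=1$ otherwise. Then there are a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ of Tucker rank at most $k$ and sizes $r^\star=(N_1,N_2,3^k)$, with $N_i\le n_i/2$, such that $\Phi_r(\mathcal X)>0$ and*

$$\Phi_r(\mathcal X)\ge c_p\,a_1a_2\,b(k,r_3)\,\Phi_{r^\star}(\mathcal X).$$

*If $a_1a_2$ is replaced by $1$, one tensor works for all such $r$, with $r^\star=(k,k,3^k)$.*

**Corollary 1** *Let $\psi$ be $|x|$, the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD) penalty. Fix $\lambda_1,\beta>0$ and $\Gamma$, and let $\mathcal Y\circ\Gamma$ be the tensor of Theorem 1. For all sufficiently small $\lambda_2>0$, the infima of (1) at the sizes $r$ and $r^\star$ satisfy $v_r>0$ and*

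$$v_r\ge c_p\big(a_1a_2\,b(k,r_3)\big)^{p/(p+3)}v_{r^\star}.$$

**Theorem 2** *There is an absolute constant $C_0\ge4$ with the following property. Let the $G_i$ be arbitrary, and let $X_{(1)}$ and $X_{(2)}$ have rank at most $k$. If $r_1,r_2\ge k$ and $r_3\ge C_0n_3$, then*

$$\Phi_r(\mathcal X)\le C_p\,a(k,r_1)\,a(k,r_2)\,b(n_3,r_3)\,\Phi_\infty(\mathcal X).$$

**Remark 2** Suppose that $n_3=2k$, $r_3\ge C_0n_3$, and $n_i\ge512r_i$ for $i=1,2$. Then the two theorems determine the worst loss up to a factor depending only on $p$. For $n\times n\times n$ tensors, they show that $r_3=e^{\Theta(n)}$ is necessary for a bounded loss, and sufficient when $r_1,r_2\ge n^{2/p}$. For $p=1$ and large images, the sizes $(k,k,k)$ can lose a factor of order $k^{3/2}$ in cost and $k^{3/8}$ in optimal value.

**Remark 3** In [14] the weights are Gaussian kernel values computed from the data. If the neighbor relation is prescribed and the bandwidth exceeds all distances between rows of the unfoldings, these weights lie in $[1/e,1]$. The example built for unit weights then satisfies Theorem 1 for its own data-driven weights, with another constant.

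### 3.3 Two Examples

Let $\nabla\in\mathbb R^{2\times3}$ be the first difference matrix, $J$ a right inverse of $\nabla$, and $O_\theta$ the plane rotation by $\theta$. The next two theorems are proved in Appendices A and B.

**Theorem 3** *Let $G_1=G_2=G_3=\nabla$, and let $\mathcal T\in\mathbb R^{2\times2\times2}$ have slices $T^{(1)}=I$ and $T^{(2)}=O_\theta$, where $\theta/\pi$ is irrational. Then $\mathcal X=\mathcal T\times_1J\times_2J\times_3J$ satisfies*

$$\Phi_r(\mathcal X)>\Phi_\infty(\mathcal X)=2^{1+3/p}\qquad\text{for every }r.$$

**Theorem 4** *Let $p=1$, $\psi(x)=|x|$ and $n_1=n_2=n_3=n=2k$. Let the graphs be complete with a common weight, and fix $\Gamma$ to be the identity. Let $\mathcal N$ have independent standard Gaussian entries. There is a nonzero tensor $\mathcal X_0$ of Tucker rank at most $k$ such that, for $\mathcal Y=\mathcal X_0+n^{-13/30}\mathcal N$, the following hold with probability tending to one as $n\to\infty$.*

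*(i) For $r=(k,k,3^k)$ and suitable $\lambda_1,\lambda_2,\beta$, every minimizing sequence of (1) eventually satisfies*

$$\|\mathcal L\times\mathcal D-\mathcal X_0\|_F\le Cn^{-1/420}\|\mathcal X_0\|_F.$$

*(ii) For all $r_1,r_2\ge k$, all $k\le r_3\le\exp(n^{1/15})$ and all $\lambda_1,\lambda_2,\beta>0$, every minimizing sequence of (1) eventually satisfies*

$$\|\mathcal L\times\mathcal D-\mathcal X_0\|_F>\|\mathcal X_0\|_F/30.$$

## 4 Lower Bound Analysis

We first remove the graphs and then treat the spatial and temporal modes. Throughout, $\delta=1/400$.

### 4.1 Reduction of the Graphs

**Lemma 3** *Let $G$ be a graph on $[n]$ without isolated vertices, and let $N\le n/2$. There are $J\in\mathbb R^{n\times N}$ and a finite family of left inverses of $J$ such that $\|GJB\|_p^p\le2\|B\|_p^p$ for every $B$, and every $D$ admits a member $P$ of the family with $\|PD\|_p\le\|GD\|_p$.*

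*Proof* In a cut of maximum weight, each vertex sends at least half of its weighted degree across the cut. Let $S$ consist of $N$ vertices of the larger side. For $v\in S$ put $\omega_v=\sum_{u\notin S}W_{uv}$, so that $\omega_v\ge\deg(v)/2>0$. Let $J$ have the columns $\omega_v^{-1/p}e_v$. Each column of $GJ$ has $\|\cdot\|_p^p\le2$, and subadditivity gives the first claim.

For each map $u:S\to[n]\setminus S$, define $(Px)_v=\omega_v^{1/p}(x_v-x_{u(v)})$. Then $PJ=I$. If $u(v)$ equals $w$ with probability $W_{wv}/\omega_v$, then $\mathbb E\|PD\|_p^p\le\|GD\|_p^p$. □

### 4.2 The Spatial Dictionaries

The next proof tests a random matrix against a discretized set of factorizations, a strategy that goes back to Gluskin [3]. We round the less used atoms more coarsely, which avoids a logarithmic loss.

**Lemma 4** *(a) For every $D$ with $k$ rows there is an orthogonal projection $\Pi$ of rank at least $(1-\delta)k$ with $\|\Pi D\|\le(\delta k)^{-1/p}\|D\|_p$.*

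*(b) Let $R\ge k$ and $N=256R$. There is $Y\in\mathbb R^{N\times k}$ of rank $k$, with $\|Y\|\le1$, that has the following property. Whenever the range of $D\in\mathbb R^{N\times R}$ contains that of $Y$, there is $Q\in\mathbb R^{k\times N}$ such that $QY$ is an orthogonal projection of rank at least $(1-\delta)k$ and*

$$\|QD\|\le C_p\sqrt R\,(Nk)^{-1/p}\|D\|_p.$$

*Proof* For (a), project away the first $\lfloor\delta k\rfloor$ left singular vectors of $D$. For (b), put $s=\lceil\delta k\rceil$ and $\tau_j=\max\{1,j/k\}^{1/2}$.

**Step 1: A small family of dictionaries.** Let $\mathfrak D$ consist of all $D'\in\mathbb R^{N\times R}$ with $D'_{ij}\in\tau_j\mathbb Z$ and $\|D'\|_p^p\le2\epsilon Nk$. For every $t>0$, grouping the columns in blocks of $k$ gives

$$|\mathfrak D|\le e^{2t\epsilon Nk}\prod_j\Big(\sum_{m\in\mathbb Z}e^{-t|m\tau_j|^p}\Big)^N\le e^{2(t\epsilon+S(t))Nk},$$

where $S(t)=\sum_{q\ge0}\sum_{m\ge1}\exp(-tm^p\max\{1,q\}^{p/2})$. This series converges and tends to zero as $t\to\infty$. Choose $t$ with $S(t)\le\delta/512$, and then $0<\epsilon\le\delta/32$ with $t\epsilon\le\delta/512$. Both depend only on $p$, and $|\mathfrak D|\le e^{Ns/128}$.

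**Step 2: Choice of $Y$.** Let $H$ be an $N\times k$ standard Gaussian matrix, and let $P_{D'}$ project onto the orthogonal complement of the range of $D'$. The $k\times s$ matrices with orthonormal columns have a Frobenius $(\sqrt s/12)$-net of size at most $25^{ks}\le e^{Ns/64}$.

For fixed $D'$ and a net point $V$, the variable $\|P_{D'}HV\|_F^2$ is chi-squared with at least $Ns/2$ degrees of freedom. It is at most $Ns/4$ with probability at most $e^{-Ns/32}$. The union of these events has probability at most $e^{-Ns/128}\le e^{-2}$. Also $\mathbb P(\|H\|>3\sqrt N)\le e^{-N/2}$. Hence there is $H$ of rank $k$ with $\|H\|\le3\sqrt N$ and

$$\|P_{D'}HV\|_F>\frac{\sqrt{Ns}}2-3\sqrt N\,\frac{\sqrt s}{12}=\frac{\sqrt{Ns}}4 \tag{4}$$

for all $D'\in\mathfrak D$ and all $V$ with $s$ orthonormal columns. Set $Y=H/(3\sqrt N)$.

**Step 3: Rounding.** Scale $D$ so that $\|D\|_p^p=\epsilon Nk$, and put $K=D^+H$. Suppose that $s$ singular values of $K$ are at most $1$. Let $V$ contain the corresponding right singular vectors and put $U=KV$. Then $HV=DU$ and $\|U\|\le1$. After reordering the atoms, the rows of $U$ satisfy $\|u_j\|_2^2\le\min\{1,k/j\}=\tau_j^{-2}$.

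Round each $D_{ij}$ independently and without bias to an adjacent multiple $D'_{ij}$ of $\tau_j$. The variance is at most $\min\{|D_{ij}|\tau_j,\tau_j^2\}\le|D_{ij}|^p\tau_j^{2-p}$. Rounding does not reverse signs, so concavity gives $\mathbb E|D'_{ij}|^p\le|D_{ij}|^p$. Therefore

$$\mathbb E\big(\|(D-D')U\|_F^2+\|D'\|_p^p\big)\le2\epsilon Nk.$$

Some outcome thus lies in $\mathfrak D$ and has $\|P_{D'}HV\|_F^2\le2\epsilon Nk\le Ns/16$. This contradicts (4).

**Step 4: Choice of $Q$.** By Step 3, fewer than $\delta k$ singular values of $K$ are at most $1$. Set them to zero to obtain $K_1$, and put $Q=3\sqrt NK_1^+D^+$. Then $QY=K_1^+K$ is the required projection, and $\|QD\|\le3\sqrt N=48\sqrt R\,(\epsilon Nk)^{-1/p}\|D\|_p$. □

### 4.3 The Temporal Dictionary

It is classical that a subset of $\mathbb Z_R$ with bounded Sidon constant has only $O(\log R)$ elements; see [10] for background. The next lemma gives an obstruction of this type for one fixed matrix and an arbitrary learned dictionary. We apply Maurey's empirical method [6] to both factors.

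**Lemma 5** *For every $k$ there is $Z\in\{-1,1\}^{k\times k}$ such that, for all $R\ge k$ and $F,D\in\mathbb R^{k\times R}$ with $\|Z-FD^T\|_F\le k/5$,*

$$\Big(\sum_i\|F(i,:)\|_\circledast\Big)\|D\|_p\ge c_p\,k^{1+1/p}\,b(k,R).$$

*Proof* Put $u=\log(2R/k)\ge\log2$ and $s=\lfloor k/(1000u)\rfloor$.

**Step 1: Choice of $Z$.** Suppose that $s\ge1$. Consider the products $F'D'^T$ in which each row of $F'$ is an average of $s$ elements of $\mathfrak F_R$ and each row of $D'$ is an average of $s$ signed coordinate vectors. Repetitions are allowed. Let $\Sigma_R$ be the set of their sign patterns, with $\operatorname{sign}0=1$. Since $x\log(e(1+4R/x))$ increases with $x$,

$$\log|\Sigma_R|\le2k\log\binom{4R+s}s\le\frac{2k^2}{1000u}\log\big(e(1+2000ue^u)\big)\le\frac{2k^2(9+2u)}{1000u}\le\frac{k^2}{16}.$$

A uniformly random sign matrix is within Hamming distance $k^2/4$ of a given pattern with probability at most $e^{-k^2/8}$. Moreover, $s\ge1$ implies $k\ge693$ and $R\le ke^{k/1000}$. A union bound gives a matrix $Z$ at distance more than $k^2/4$ from all these sets $\Sigma_R$. If no $R$ has $s\ge1$, take any $Z$.

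**Step 2: Truncation.** Put

$$\alpha_1=(\delta k)^{-1}\sum_i\|F(i,:)\|_\circledast,\qquad\alpha_2=(\delta k)^{-1/p}\|D\|_p,\qquad\rho=\alpha_1\alpha_2.$$

Replace by zero the rows of $F$ with $\|\cdot\|_\circledast>\alpha_1$ and the rows of $D$ with $\|\cdot\|_p>\alpha_2$. At most $\delta k$ rows of each matrix change. The new product $\tilde Z$ satisfies

$$\|Z-\tilde Z\|_F^2\le k^2/25+2\delta k^2<k^2/16.$$

Its entries are at most $\rho$ in absolute value, so $\rho\ge3/4$.

**Step 3: Sampling.** Suppose that $s\ge128\rho^2$. By Lemma 1(c), the rows of the truncated $F/(2\alpha_1)$ lie in the convex hull of $\mathfrak F_R$. The rows of the truncated $D/\alpha_2$ lie in the convex hull of the signed coordinate vectors. Replace every row by the average of $s$ independent samples from such a convex combination, obtaining $F'$ and $D'$.

An entry of $F'D'^T$ is an average of $s^2$ terms bounded by $1$. Two terms are independent unless they share a sample, so the variance is at most $2/s$. Thus

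$$\mathbb E\|2\rho F'D'^T-\tilde Z\|_F^2\le8\rho^2k^2/s\le k^2/16.$$

Some outcome has $\|2\rho F'D'^T-Z\|_F^2\le k^2/4$. Each sign mismatch contributes at least $1$ to this sum, which contradicts Step 1.

Hence $s<128\rho^2$, and so $256\rho^2\ge s+1\ge k/(1000u)$. Together with $\rho\ge3/4$, this gives $\rho\ge c\,b(k,R)$. □

### 4.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1* **Step 1: The tensor.** With $Z$ from Lemma 5, let

$$\mathcal T=\sum_{i=1}^ke_ie_i^T\otimes Z(i,:)\in\mathbb R^{k\times k\times k}. \tag{5}$$

For $i=1,2$, take $N_i=k$ and $Y_i=I$ if $a_i=1$. Otherwise take $N_i=256r_i$ and $Y_i$ from Lemma 4(b). Put $N_3=k$, take $J_i\in\mathbb R^{n_i\times N_i}$ from Lemma 3, and define

$$\mathcal S=\mathcal T\times_1Y_1\times_2Y_2,\qquad\mathcal X=\mathcal S\times_1J_1\times_2J_2\times_3J_3.$$

**Step 2: A cheap factorization.** Let $R=3^k$ and $\nu_l=3^{l-1}$ for $l\in[k]$. The sums $\xi\cdot\nu$ in (2) are distinct modulo $R$. Hence $g_i=2g_{Z(i,:),\nu}$ satisfies $\|g_i\|_\circledast=2$ and $g_i(\nu_l)=Z_{il}$. Let $B$ have the rows $e_{\nu_l}^T$. The core $\sum_i(Y_1e_i)(Y_2e_i)^T\otimes g_i$ and the dictionaries $J_1,J_2,J_3B$ factorize $\mathcal X$, so

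$$\Phi_{r^\star}(\mathcal X)\le2k\,(8N_1N_2k)^{1/p}. \tag{6}$$

**Step 3: Factorizations of size $r$.** Lemma 3 gives $\Phi_r(\mathcal X)\ge\Phi_r^0(\mathcal S)$. Let $\mathcal S=\mathcal L\times\mathcal D$ have size $r$. For $i=1,2$, the range of $S_{(i)}$ equals that of $Y_i$ and lies in that of $D_i$. Lemma 4 provides $Q_i$ such that $\Pi_i=Q_iY_i$ is an orthogonal projection of rank at least $(1-\delta)k$ and

$$\|Q_iD_i\|\le C_p\,a_i^{-1}N_i^{-1/p}\|D_i\|_p.$$

Put $\mathcal L'=\mathcal L\times_1Q_1D_1\times_2Q_2D_2$ and $F(i,:)=\mathcal L'(i,i,:)$. Since $\mathcal L'\times_3D_3=\mathcal T\times_1\Pi_1\times_2\Pi_2$, column $l$ of $FD_3^T$ is the diagonal of $\Pi_1T^{(l)}\Pi_2$. Each $T^{(l)}$ is a diagonal sign matrix, so

$$\|\Pi_1T^{(l)}\Pi_2-T^{(l)}\|_F\le2\sqrt{\delta k}=\sqrt k/10.$$

It follows that $\|Z-FD_3^T\|_F\le k/10$. Lemmas 5 and 1(a) now give

$$c_pk^{1+1/p}b(k,r_3)\le\|\mathcal L\|_\circledast\|Q_1D_1\|\|Q_2D_2\|\|D_3\|_p,$$

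and therefore

$$\Phi_r^0(\mathcal S)\ge c_p\,a_1a_2\,b(k,r_3)\,k\,(N_1N_2k)^{1/p}. \tag{7}$$

Comparing (6) and (7) proves the bound. The choice $Y_1=Y_2=I$ does not depend on $r$ and gives the last assertion. □

*Proof of Corollary 1* Each of these penalties is positive and nondecreasing on $(0,\infty)$. For some $\kappa>0$, it satisfies $\psi(x)\le\kappa|x|$ and $\psi(x)/|x|\to\kappa$ as $x\to0$. Let $\Omega(\varphi)$ be the right side of (3) with $\kappa\varphi$ in place of $\Phi_r(\mathcal X)$. Then $v_{r^\star}\le\Omega(\Phi_{r^\star}(\mathcal X))$, and likewise $v_r\to0$ as $\lambda_2\to0$.

Choose points of size $r$ with objective value at most $v_r+\lambda_2$. As $\lambda_2\to0$, they satisfy $\mathcal E\to0$, $\mathcal L\times\mathcal D\to\mathcal X$ and $\|\mathcal L\|_\circledast^\psi=(\kappa+o(1))\|\mathcal L\|_\circledast$. Apply to $\mathcal L\times\mathcal D$ the matrices $P_i$ that Lemma 3 assigns to the $D_i$. These come from a finite family, so the resulting tensors tend to $\mathcal S$. By (3) and the lower semicontinuity of $\Phi_r^0$,

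$$v_r+\lambda_2\ge(1-o(1))\,\Omega(\Phi_r^0(\mathcal S)).$$

Since $\lambda_2=o(\lambda_2^{3/(p+3)})$, the claim follows from (6) and (7). □

## 5 Upper Bound Analysis

The construction behind (6) needs exponentially many slices. For a shorter core we use a damped Riesz product at random positions and then correct the collisions.

**Lemma 6** *Let $R\ge4m$. There is a random matrix $A\in\mathbb R^{m\times R}$, with exactly two nonzero entries in each row, both in $\{-1,1\}$, such that every $z\in[-1,1]^m$ satisfies*

$$\mathbb E\min\{\|g\|_\circledast:Ag=z\}\le11\max\Big\{1,\sqrt{\frac m{\log(R/m)}}\Big\}.$$

*Proof* Put $h=\min\{m,\log(R/m)\}$ and $\gamma=\sqrt{h/m}$. For $l\in[m]$, choose $\nu_l\in\mathbb Z_R\setminus[m]$ and $\varepsilon_l\in\{-1,1\}$ uniformly and independently. Row $l$ of $A$ is $(e_l+\varepsilon_le_{\nu_l})^T$.

Let $y_l=\gamma\varepsilon_lz_l$ and $f=g_{y,\nu}-e_0$, so that $f$ omits the term $\xi=0$ in (2). Averaging over the signs gives $\mathbb Ef(0)=0$. By Lemma 1(d), $\mathbb E\|f\|_\circledast\le2$.

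The residual $w=z-(2/\gamma)Af$ has the entries

$$w_l=-\frac2\gamma\Big(f(l)+\varepsilon_l\big(f(\nu_l)-y_l/2\big)\Big).$$

The terms of $f(l)$ correspond to the equations $\xi\cdot\nu=l$ with $\xi\ne0$. Those of $f(\nu_l)-y_l/2$ correspond to $(\xi-e_l)\cdot\nu=0$ with $\xi\ne0,e_l$. Each equation contains a variable with coefficient $\pm1$ or $-2$. It therefore holds with probability at most $2/(R-m)\le3/R$.

In either sum, group the terms by the support $S$ of $\xi$. The number $N_S$ of satisfied equations is at most $2^{|S|}$ and has mean at most $3\cdot2^{|S|}/R$. Hence $\mathbb EN_S^2\le3\cdot4^{|S|}/R$. Different supports are orthogonal with respect to the signs, so either sum has second moment at most

$$\sum_S(\gamma/2)^{2|S|}\,\mathbb EN_S^2\le\frac3R(1+\gamma^2)^m\le\frac{3e^h}R\le\frac3m.$$

Thus $\mathbb E\|w\|_2^2\le48/\gamma^2$. Since no $\nu_l$ lies in $[m]$, the vector $g=(2/\gamma)f+\sum_lw_le_l$ solves $Ag=z$. By Lemma 1(b), $\mathbb E\|g\|_\circledast\le4/\gamma+7/\gamma$. □

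*Proof of Theorem 2* Start from a factorization $\mathcal X=\mathcal L\times\mathcal D$ of any size. We change one mode at a time.

**Step 1: The spatial modes.** Let $U$ have $k$ columns, the nonzero ones forming an orthonormal basis of the range of $D_1^+X_{(1)}$. Then $D_1UU^TD_1^+X_{(1)}=X_{(1)}$ and $U^TD_1^+D_1=U^T$. Hence replacing $D_1$ by $D_1UU^T$ leaves $\mathcal L\times\mathcal D$ unchanged.

Append zero atoms if necessary, and order the atoms $d_j$ so that the rows $u_j^T$ of $U$ have nonincreasing length. For $j>q:=r_1-k$,

$$\|u_j\|_2^2\le\min\{1,k/j\}\le2k/r_1,\qquad\text{so}\qquad\|u_j\|_p\le\sqrt2\,k^{1/p}/\sqrt{r_1}.$$

Define

$$D_1'=\Big[d_1,\dots,d_q,\ \sum_{j>q}d_ju_j^T\Big],\qquad V=\begin{bmatrix}U(1{:}q,:)\\ I_k\end{bmatrix}.$$

Then $D_1'V=D_1U$ and $\|V\|\le\sqrt2$. Subadditivity gives $\|G_1D_1'\|_p\le\sqrt2\,a(k,r_1)\|G_1D_1\|_p$. The core $\mathcal L\times_1VU^T$ and the dictionary $D_1'$ therefore increase the cost by a factor of at most $2a(k,r_1)$. Treat the second mode in the same way.

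**Step 2: Selection of temporal atoms.** Now let $d_j$ be the columns of $D_3$ and put $w_j=\|G_3d_j\|_p^p$. Apply Lemma 2 to the vectors $(d_j,w_j)\in\mathbb R^{n_3+1}$. Let $B$ have the nonzero vectors $s_jd_j$ as columns, padded with zeros to $m=C_1n_3$ columns, where $C_1$ is an absolute integer.

Testing Lemma 2 on the vectors $(x,0)$ compares support functions. It shows that the image of the unit cube under $D_3$ lies in $B[-1,1]^m$. Testing on $(0,1)$ gives $\sum_js_jw_j\le3\sum_jw_j$, and so

$$\|G_3B\|_p^p=\sum_js_j^pw_j\le\sum_j(1+s_j)w_j\le4\|G_3D_3\|_p^p.$$

**Step 3: The new core.** Write the current core as $\mathcal L=\sum_aM_a\otimes\phi_a$ by Lemma 1(c). Choose $z_a\in[-1,1]^m$ with $D_3\phi_a=Bz_a$. Put $C_0=4C_1^2$, so that $r_3\ge4m$ and $\log(r_3/m)\ge\frac12\log(2r_3/n_3)$. By Lemma 6 and linearity of expectation, there are one matrix $A\in\mathbb R^{m\times r_3}$ and vectors $g_a$ with $Ag_a=z_a$ and

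$$\sum_a\|M_a\|_*\|g_a\|_\circledast\le C\,b(n_3,r_3)\|\mathcal L\|_\circledast.$$

The core $\sum_aM_a\otimes g_a$ and the temporal dictionary $BA$ again factorize $\mathcal X$, and $\|G_3BA\|_p^p\le8\|G_3D_3\|_p^p$. Taking the infimum over the initial factorization completes the proof. □

## 6 Conclusions and Future Work

The rank equivalences of [14] do not extend to the regularized model, even up to a constant factor. For the tensor nuclear norm and $0<p\le1$, a bounded worst-case loss needs of order $k^{2/p}$ spatial atoms for large images of rank $k$. It needs $e^{\Theta(n)}$ temporal atoms for $n\times n\times n$ tensors. No finite size gives exact equality in general.

These are worst-case statements with the transformations held fixed, and they do not contradict the experiments in [14]. Theorem 4 is asymptotic, and its exponents have not been optimized. When $n_3$ is much larger than the Tucker rank, our temporal bounds do not match, and the sharp dependence on the rank alone remains open. Upper bounds for nonconvex $\psi$ are a further question.

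## A Appendix: Proof of Theorem 3

*Proof* Applying $\nabla$ or $J$ to the dictionaries shows that $\Phi_r(\mathcal X)=\Phi_r^0(\mathcal T)$.

**Step 1: The limiting value.** Choose multiples $\theta_R$ of $2\pi/R$ with $\theta_R\to\theta$. The core with slices $O_{j\theta_R}$ is the sum of two rank one orthogonal projections, each multiplied by a character of $\mathbb Z_R$. Its norm is therefore at most $2$. Replacing slice $1$ by $O_\theta$ changes the norm by $o(1)$. Take $D_1=D_2=I$, and let $D_3$ select slices $0$ and $1$. This gives $\Phi_\infty(\mathcal X)\le2^{1+3/p}$.

**Step 2: A lower bound.** Let $\mathcal T=\mathcal L\times\mathcal D$ with $R=r_3$. Normalize $\|D_1\|_p^p=\|D_2\|_p^p=2$ and $\|\mathcal L\|_\circledast=2$. For $i=1,2$, write $D_i=A_iU_i^T$, where $A_i$ is $2\times2$ and $U_i$ has orthonormal columns. Since $\sigma_1(A_i)^p+\sigma_2(A_i)^p\le2$, we have $|\det A_i|\le1$, with equality only for orthogonal $A_i$.

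Put $z_l(t)=\sum_jD_3(l,j)e^{2\pi\mathrm ijt/R}$ and $\alpha_l=\|D_3(l,:)\|_1$. Then

$$T^{(l)}=A_1B_lA_2^T,\qquad B_l=\frac1R\sum_tz_l(t)\,U_1^T\bar L^{(t)}U_2.$$

As $|z_l(t)|\le\alpha_l$, we obtain

$$1=|\det T^{(l)}|^{1/2}\le|\det B_l|^{1/2}\le\|B_l\|_*/2\le\alpha_l.$$

Hence $\|D_3\|_p^p\ge\alpha_1^p+\alpha_2^p\ge2$, and the cost is at least $2^{1+3/p}$.

**Step 3: Equality is impossible.** Equality would force $\alpha_1=\alpha_2=1$ and orthogonal $A_1,A_2$. Then $\mathcal K=\mathcal L\times_1D_1\times_2D_2$ has $\|\mathcal K\|_\circledast\le2$. With $H_{l,t}=z_l(t)(T^{(l)})^T\bar K^{(t)}$,

$$2=\|T^{(l)}\|_F^2=\frac1R\sum_t\operatorname{Re}\operatorname{tr}H_{l,t}\le\frac1R\sum_t\|H_{l,t}\|_*\le\|\mathcal K\|_\circledast\le2.$$

Fix $t$ with $\bar K^{(t)}\ne0$. Equality implies that $|z_l(t)|=1$ and that $H_{l,t}$ is positive semidefinite for $l=1,2$. Both matrices are then the positive square root of $(\bar K^{(t)})^H\bar K^{(t)}$, so they coincide. Consequently $z_1(t)/z_2(t)$ is an eigenvalue $e^{\pm\mathrm i\theta}$ of $O_\theta^T$.

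On the other hand, $|z_l(t)|=\alpha_l$ means that all nonzero terms of $z_l(t)$ have the same argument. Thus $z_l(t)^{2R}=1$, and so $e^{2\mathrm iR\theta}=1$, contrary to the choice of $\theta$. Since $\Phi_r^0(\mathcal T)$ is attained when finite, the inequality is strict. □

## B Appendix: Proof of Theorem 4

*Proof* A common weight can be absorbed into $\lambda_2$, so we take all weights equal to $1/k$. Let $\mathcal X_0$ be the tensor (5) padded with zeros. Then $\|\mathcal X_0\|_F=k$, and (6) gives $\Phi_{(k,k,3^k)}(\mathcal X_0)\le n^4$.

Put $\sigma=n^{-13/30}$ and $m=\lceil n^{47/48}\rceil$. Let $\mathcal N'$ agree with $\mathcal N$ on the block $\{k+1,\dots,k+m\}^3$ and vanish elsewhere. With probability tending to one, all of the following hold; for the second see [12].

- $\|N_{(i)}\|\le Cn$ for $i\in[3]$, and $\sigma\|\mathcal N\|_\infty\le1$.
- $|\langle\mathcal N,uv^T\otimes w\rangle|\le C\sqrt n$ for all unit vectors $u,v,w$.
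- $\|\mathcal N'\|_F\le2m^{3/2}$, and at least $m^3/4$ entries of $\mathcal N'$ have absolute value at least $1$.

We work on this event with $n$ large. Let $\mu=\lambda_1/\beta$, let $h(x)=\min_e\{\mu|e|+(x-e)^2/2\}$ be the Huber function, and let $H$ sum $h$ over the entries of a tensor. By (3), any minimizing sequence of (1) yields a minimizing sequence $\mathcal X=\mathcal L\times\mathcal D$ of

$$f(\mathcal X)=4\lambda_2^{3/4}\Phi_r(\mathcal X)^{1/4}+\beta H(\mathcal Y-\mathcal X).$$

**Step 1: Correlation with the noise.** Let $\mathcal X=\mathcal L\times\mathcal D$ have cost less than $\varphi$, and let $s>0$. Subtract from each atom its mean to obtain $\tilde D_i$. Then $\|\tilde D_i\|_1\le\|G_iD_i\|_1$.

For $i=1,2$, let $\Pi_i$ project away the constant vector and the first $\lfloor s\rfloor$ left singular vectors of $\tilde D_i$. Let $\Pi_3$ project away the constant vector and the coordinates of the $\lfloor s\rfloor$ rows of $\tilde D_3$ with largest $\ell_1$-norm. If $s\ge n$, these projections are zero. For $i=1,2$ and $\|\phi\|_\infty\le1$,

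$$\|\Pi_iD_i\|\le\|G_iD_i\|_1/s,\qquad\|\Pi_3D_3\phi\|_2\le\|G_3D_3\|_1/\sqrt s.$$

The second bound uses $\|x\|_2^2\le\|x\|_\infty\|x\|_1$ on the remaining coordinates of $\tilde D_3\phi$.

Write $\mathcal X_\Pi=\mathcal X\times_1\Pi_1\times_2\Pi_2\times_3\Pi_3$. For $s<n$, Lemma 1(c) gives

$$|\langle\mathcal N,\mathcal X_\Pi\rangle|\le C\sqrt n\,\varphi s^{-5/2}\le Cn\varphi s^{-3},$$

and the final bound is trivial for $s\ge n$. Each $I-\Pi_i$ has rank at most $s+1$, so $\|\mathcal N-\mathcal N_\Pi\|_F\le Cn\sqrt{s+1}$. Hence

$$|\langle\mathcal N,\mathcal X\rangle|\le Cn\varphi s^{-3}+Cn\sqrt{s+1}\,\|\mathcal X\|_F.$$

Take $s=n^{-1/7}\varphi^{1/4}$ and let $\varphi$ decrease to $\Phi_r(\mathcal X)$. With $\eta=C\sigma n^{3/7}=Cn^{-1/210}$, we obtain

$$\sigma|\langle\mathcal N,\mathcal X\rangle|\le\eta\big(n\Phi_r(\mathcal X)^{1/4}+\|\mathcal X\|_F^2+n^2\big). \tag{8}$$

**Step 2: Proof of (i).** Choose $\beta=1$, $\lambda_1=n^2$ and $4\lambda_2^{3/4}=\eta n$. A minimizing sequence eventually has $f(\mathcal X)\le f(\mathcal X_0)+1=O(n^3)$. No entry of $\mathcal Y-\mathcal X$ then exceeds $\mu=n^2$ in absolute value, so $H(\mathcal Y-\mathcal X)=\frac12\|\mathcal Y-\mathcal X\|_F^2$. With $\Delta=\mathcal X-\mathcal X_0$, it follows that

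$$\tfrac12\|\Delta\|_F^2+\eta n\Phi_r(\mathcal X)^{1/4}\le\sigma\langle\mathcal N,\Delta\rangle+\eta n^2+1.$$

Apply (8) to $\mathcal X$ and to $\mathcal X_0$. The terms containing $\Phi_r(\mathcal X)$ cancel, and $(\frac12-2\eta)\|\Delta\|_F^2\le C\eta n^2$. This proves (i).

**Step 3: Proof of (ii).** Let $\|\mathcal X-\mathcal X_0\|_F\le k/30$. We show that the noise block $\sigma\mathcal N'$ has both a smaller penalty and a better fit than $\mathcal X$.

The matrix $P=[I_k,\,-k^{-1}\mathbf 1\mathbf 1^T]$ satisfies $\|P\|=\sqrt2$ and $\|PD\|_1\le\|G_iD\|_1$. Applying $P$ in all three modes maps $\mathcal X$ to a tensor within $k/10$ of $\mathcal T$. Repeat Step 3 of the proof of Theorem 1 for this tensor, using Lemma 4(a). The matrix $FD_3^T$ is now within $k/5$ of $Z$, so Lemma 5 applies and gives

$$\Phi_r(\mathcal X)\ge ck^4b(k,r_3)\ge cn^{67/15}.$$

To factorize $\sigma\mathcal N'$, take coordinate vectors as atoms and pad the block with zeros. Each dictionary has $\|G_iD_i\|_1\le2m$. By Parseval's identity, the core has norm at most $\sqrt m\,\|\sigma\mathcal N'\|_F$. Hence

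$$\Phi_r(\sigma\mathcal N')\le16\sigma m^5=O(n^{357/80})=o(n^{67/15}).$$

For the fit, put $\tau=\min\{\sigma,\mu\}$. Since $|h'(\sigma x)|\le\tau(1+|x|)$, convexity gives

$$H(\mathcal Y-\mathcal X)\ge H(\sigma\mathcal N)-C\tau n^{5/2}.$$

We also have $h(\sigma)\ge\sigma\tau/2$, and $|h'|\le\min\{\mu,2\}\le2\tau/\sigma$ on $[-2,2]$. The noise block avoids the $k^2$ nonzero entries of $\mathcal X_0$, so

$$H(\mathcal Y-\sigma\mathcal N')\le H(\sigma\mathcal N)-\tau\sigma m^3/8+2\tau k^2/\sigma.$$

Here $\sigma m^3\ge n^{5/2+1/240}$, while $k^2/\sigma=o(n^{5/2})$. Therefore $f(\sigma\mathcal N')\le f(\mathcal X)-\beta\tau$ once $n$ exceeds a threshold independent of $\mathcal X$, $r$ and the parameters. Every minimizing sequence eventually stays outside the ball $\|\mathcal X-\mathcal X_0\|_F\le k/30$. □
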